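# An Exact Criterion for the Stability of the Karush–Kuhn–Tucker Point Set in a General Quadratic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an indefinite quadratic program whose objective and linear inequality constraints are perturbed inside a fixed nonempty polyhedron, we give a criterion that is both necessary and sufficient for the upper semicontinuity of the Karush–Kuhn–Tucker point set. No boundedness assumption or constraint qualification is imposed. The property is equivalent to upper Lipschitz continuity, and deciding it for rational data is coNP-complete. A question of Tam and Yen is answered in the affirmative.

## 1. Introduction

Let $D\in\mathbb R^{n\times n}$ be symmetric, and let $A\in\mathbb R^{m\times n}$, $F\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$, $d\in\mathbb R^s$. This paper concerns the problem

$$\begin{cases}\text{Minimize } f(x):=\frac12x^TDx+c^Tx\\ \text{subject to } Ax\ge b,\ Fx\ge d.\end{cases}\tag{1.1}$$

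The polyhedron $C:=\{x:Fx\ge d\}$ is fixed and assumed nonempty throughout, while all of $p=(D,A,c,b)$ may vary. The feasible set is denoted by $X(p)$. A point $x\in X(p)$ is a *Karush–Kuhn–Tucker (KKT) point* if, for some $u\ge0$ and $v\ge0$,

$$Dx+c=A^Tu+F^Tv,\qquad u^T(Ax-b)=v^T(Fx-d)=0.$$

We write $S(p)$ for the set of KKT points, and $S_0$ for the KKT point set of the homogeneous problem obtained by setting $c=0$, $b=0$, $d=0$. The problem is *canonical* if $Fx\ge d$ is the system $x\ge0$. By *stability* we mean the upper semicontinuity at $p$ of the multifunction

$$p'\mapsto S(p'),\qquad p'=(D',A',c',b'),\quad D'\text{ symmetric}.\tag{1.2}$$

For canonical problems, a necessary condition for stability was found by Tam and Yen [14], and sufficient conditions by Tam [13]. In [15], Tam and Yen treated the general problem (1.1). They proved that stability implies $S_0=\{0\}$ when $S(p)$ is bounded and the equation $Fx=d$ is solvable, and they asked whether the solvability assumption can be dropped [15, Remark 6]. They also gave three sufficient conditions [15, Theorem 3.1]. These conditions are not necessary, and none of them can hold when $S(p)$ is unbounded. The theory, including its counterpart for affine variational inequalities, is developed further by Lee, Tam and Yen [6, 7]. We know of no earlier condition that characterizes the stability of (1.2).

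Our main result, Theorem 3.1, gives such a condition for every $p$ and every nonempty $C$. Stability holds exactly when both of the following are true:

- the system $Ax>b$ has a solution in $C$, or $f$ is constant on $X(p)$;
- every half-line of an explicitly described family eventually lies in $S(p)$.

The theorem also shows that Berge upper semicontinuity, Hausdorff upper semicontinuity and upper Lipschitz continuity coincide for (1.2), even when $S(p)$ is unbounded. For bounded $S(p)$, the criterion reduces to a list of four cases.

Two ideas in the proofs come from [13, 14, 15]: perturbing the data so that distant points of a half-line become KKT points, and normalizing an unbounded sequence of KKT points while following the sign of the quadratic term. The main additions are a converse to that sign argument (Lemma 2.2) and the use of the base point of a half-line together with its direction. The base point is what allows us to handle arbitrary polyhedra and unbounded KKT point sets.

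Section 2 proves the necessity of the criterion and answers the question of [15]. Section 3 proves sufficiency and compares the bounded case with [15]. Section 4 expresses the criterion through the faces of $C$, determines its computational complexity, and gives three examples.

Related results are known for other multifunctions. For a fixed constraint set, the link between upper semicontinuity and the homogeneous problem appears in Oettli and Yen [10] and, for polynomial variational inequalities, in Hieu [5]. Camacho, Cánovas, Gfrerer and Parra [2] show that the feasible set of a consistent, fully perturbed linear inequality system is upper Lipschitz exactly when it is bounded, equals $\mathbb R^n$, or $n=1$. Theorem 4.1 below exhibits a similar phenomenon on the faces of $C$. Camacho [1] studies the upper Lipschitz modulus of the set of primal–dual KKT pairs, assuming that this set is bounded.

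We close this section with notation and some elementary facts. Vectors carry the Euclidean norm, matrices the operator norm, and $\|p\|:=\max\{\|D\|,\|A\|,\|c\|,\|b\|\}$. Vector inequalities, including strict ones, are componentwise. The rows of $A$ and $F$ are $A_i$ and $F_j$. We put $\operatorname{dist}(x,\emptyset)=+\infty$ and

$$K:=\{h:Ah\ge0,\ Fh\ge0\}.$$

For $y\in C$, let $I(y):=\{j:F_jy=d_j\}$ and

$$N(y):=\{F^Tv:v\ge0,\ v_j=0\ \ \forall j\notin I(y)\}=\{w:w^T(x-y)\ge0\ \ \forall x\in C\}.$$

The second equality is the Farkas lemma. Thus $x\in S(p)$ if and only if $x\in X(p)$ and, for some $u$,

$$u\ge0,\qquad u^T(Ax-b)=0,\qquad Dx+c-A^Tu\in N(x).\tag{1.3}$$

Fix $D$ and $A$. By listing the complementarity patterns and projecting out the multipliers, one sees that the graph of $(c,b)\mapsto S(D,A,c,b)$ is a finite union of polyhedra. In particular, $S(p)$ is such a union and is closed.

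Finally, for $u\ge0$ define

$$\gamma(u):=\inf_{x\in C}u^T(b-Ax),\qquad U:=\{u\ge0:\gamma(u)>-\infty\}.$$

A linear function bounded below on $C$ attains its minimum there. Hence, for $u\ge0$,

$$u\in U\iff -A^Tu\in N(y)\text{ for some }y\in C,\tag{1.4}$$

and $\gamma(u)=u^T(b-Ay)$ for every such $y$. We call the constraints *regular* if $Ax>b$ for some $x\in C$. Separation of $\{Ax-b:x\in C\}$ from the open positive orthant shows that

$$\text{the constraints are regular}\iff\gamma(u)<0\quad\forall u\in U\setminus\{0\}.\tag{1.5}$$

## 2. Necessary Conditions for Stability

We derive the necessary conditions from the weakest of the following three properties.

**Definition 2.1.** *At the point $p$, the multifunction (1.2) is called*

- *upper semicontinuous (u.s.c.) if each open set containing $S(p)$ contains $S(p')$ for all $p'$ near $p$;*
- *Hausdorff u.s.c. if, for each $\varepsilon>0$, one has $\operatorname{dist}(x,S(p))<\varepsilon$ for all $p'$ near $p$ and all $x\in S(p')$;*
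- *upper Lipschitz if, for some $L>0$, one has $\operatorname{dist}(x,S(p))\le L\|p'-p\|$ for all $p'$ near $p$ and all $x\in S(p')$.*

The first and the third property each imply the second.

**Definition 2.2.** *Let $y\in C$ and $h\in K\setminus\{0\}$. The pair $(y,h)$ is critical of the first kind if there is $u\ge0$ with*

$$w:=Dh-A^Tu\in N(y),\qquad h^TDh=0.\tag{2.1}$$

*It is critical of the second kind if there is $u\ge0$, $u\ne0$, with*

$$w:=-A^Tu\in N(y),\qquad \big(u^T(b-Ay)\big)\big(h^TDh\big)\ge0.\tag{2.2}$$

*A pair of either kind is called critical.*

*Remark 1.* In both cases $u^TAh+w^Th=0$, and both terms are nonnegative. Therefore

$$u^TAh=w^Th=0,\qquad w\in N(y+th)\quad\forall t\ge0.\tag{2.3}$$

It follows that $(y+th,h)$ is critical for every $t\ge0$. The pair $(y',h)$ is also critical whenever $y'\in C$ and $N(y)\subset N(y')$, since in (2.2) one has $u^T(b-Ay)=\gamma(u)=u^T(b-Ay')$. Criticality is unaffected by positive scaling of $h$.

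**Lemma 2.1.** *A critical pair of the first kind exists if and only if $S_0\ne\{0\}$. One of the second kind exists if and only if $\gamma(u)\,h^TDh\ge0$ for some $u\in U\setminus\{0\}$ and $h\in K\setminus\{0\}$.*

*Proof.* If (2.1) holds, then $h\in S_0$ by (2.3). Conversely, let $h\in S_0\setminus\{0\}$ have multipliers $u,v$. Then $h\in K$ and $h^TDh=u^TAh+v^TFh=0$. The function $x\mapsto v^TFx$ is bounded below on $C$ by $v^Td$, so it has a minimizer $y\in C$. Hence $Dh-A^Tu=F^Tv\in N(y)$, which gives (2.1). The second assertion follows from (1.4). ∎

**Lemma 2.2.** *Let $(y,h)$ be critical and let $\varepsilon>0$. For every sufficiently large $t$ there is $p'$ with $\|p'-p\|<\varepsilon$ and $y+th\in S(p')$.*

*Proof.* Take $u,w$ from Definition 2.2. For large $t$ put

$$x_t=y+th,\qquad z_t=\frac{x_t}{\|x_t\|^2},\qquad B_t=A+(b-Ay)z_t^T.$$

Then $x_t\in C$, $z_t^Tx_t=1$ and $\|z_t\|=O(1/t)$, so $\|B_t-A\|=O(1/t)$. By (2.3),

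$$B_tx_t-b=tAh\ge0,\qquad u^T(B_tx_t-b)=0,\qquad w\in N(x_t).\tag{2.4}$$

Suppose that (2.1) holds. The vectors $r_t:=t(B_t-A)^Tu-Dy-c$ are bounded. The symmetric matrix

$$D_t:=D+r_tz_t^T+z_tr_t^T-(r_t^Tx_t)z_tz_t^T$$

satisfies $\|D_t-D\|=O(1/t)$ and $(D_t-D)x_t=r_t$. Consequently,

$$D_tx_t+c-B_t^T(tu)=t(Dh-A^Tu)=tw.$$

By (2.4) and (1.3), $x_t\in S(D_t,B_t,c,b)$, as required.

Now suppose that (2.2) holds. Write $\gamma=u^T(b-Ay)$ and $q=h^TDh$, and assume first that $\gamma q>0$. Set

$$g_t=Dx_t+c,\qquad \lambda_t=\frac{x_t^Tg_t}{\gamma}=\frac q\gamma t^2+O(t).$$

For large $t$ we have $\lambda_t>0$, and we may define

$$a_t=\frac{g_t}{\lambda_t}-\gamma z_t,\qquad A_t=B_t+\frac{ua_t^T}{\|u\|^2}.$$

Here $\|a_t\|=O(1/t)$ and $a_t^Tx_t=0$. Thus $A_t\to A$, and (2.4) holds with $A_t$ in place of $B_t$. Moreover,

$$A_t^Tu=A^Tu+\gamma z_t+a_t=-w+g_t/\lambda_t.$$

Hence $g_t-A_t^T(\lambda_tu)=\lambda_tw\in N(x_t)$, and $x_t\in S(D,A_t,c,b)$.

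If $\gamma q=0$, choose $\sigma\in\{1,-1\}$ with $\sigma\gamma\ge0$ and $\sigma q\ge0$. Take $\eta>0$ so small that

$$\tilde p:=(D+\sigma\eta hh^T,\ A,\ c,\ b+\sigma\eta u)$$

satisfies $\|\tilde p-p\|<\varepsilon/2$. For $\tilde p$, condition (2.2) holds with the same $y,h,u$ and with strict inequality. The preceding case, applied to $\tilde p$ and $\varepsilon/2$, finishes the proof. ∎

**Theorem 2.1.** *If (1.2) is Hausdorff u.s.c. at $p$, then the following conditions hold.*

(H1) *The constraints are regular, or $f$ is constant on $X(p)$. (The second alternative includes $X(p)=\emptyset$.)*

(H2) *For every critical pair $(y,h)$, one has $y+th\in S(p)$ for all sufficiently large $t$.*

*Proof.* Suppose that the constraints are not regular. By (1.5) there is $u\in U\setminus\{0\}$ with $\gamma(u)\ge0$. For any $x\in X(p)$,

$$0\le\gamma(u)\le u^T(b-Ax)\le0.$$

So $u^T(Ax-b)=0$, and $x$ attains the infimum defining $\gamma(u)$, that is, $-A^Tu\in N(x)$. For $t>0$ put

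$$A_t=A+\frac{u(Dx+c)^T}{t\|u\|^2},\qquad b_t=b+(A_t-A)x.$$

Then $A_tx-b_t=Ax-b$ and $Dx+c-A_t^T(tu)=-tA^Tu\in N(x)$. Thus $x\in S(D,A_t,c,b_t)$. Letting $t\to\infty$ gives $\operatorname{dist}(x,S(p))=0$. We conclude that $S(p)=X(p)$.

Let $x,x'\in X(p)$ have midpoint $\bar x$. Since $\bar x$ is a KKT point, $(D\bar x+c)^T(z-\bar x)\ge0$ for all $z\in X(p)$. The choices $z=x$ and $z=x'$ give

$$f(x')-f(x)=(D\bar x+c)^T(x'-x)=0.$$

This proves (H1).

Let $(y,h)$ be critical. By Lemma 2.2, $\operatorname{dist}(y+th,S(p))\to0$ as $t\to\infty$. As $S(p)$ is a finite union of polyhedra, one of them, say $P$, satisfies $\operatorname{dist}(y+t_kh,P)\to0$ for some $t_k\to\infty$. Let $\ell(x)\ge0$ be any of the finitely many affine inequalities defining $P$. Then $\liminf_k\ell(y+t_kh)\ge0$, so $t\mapsto\ell(y+th)$ either has positive slope or is a nonnegative constant. Hence $y+th\in P$ for all large $t$, which proves (H2). ∎

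The question raised in [15, Remark 6] can now be settled.

**Theorem 2.2.** *Let $C$ be any nonempty polyhedron. If $S(p)$ is bounded and (1.2) is u.s.c. at $p$, then $S_0=\{0\}$.*

*Proof.* A bounded set contains no half-line, so (H2) excludes all critical pairs. Apply Lemma 2.1. ∎

## 3. Sufficient Conditions for Stability

In this section we show that (H1) and (H2) are also sufficient. We use the following theorem of Robinson [11]: *if the graph of a multifunction $\Phi$ between Euclidean spaces is a finite union of polyhedra, then for each $\xi$ there are $\kappa,\rho>0$ such that*

$$\operatorname{dist}(x,\Phi(\xi))\le\kappa\|\xi'-\xi\|\quad\text{whenever }\|\xi'-\xi\|\le\rho,\ x\in\Phi(\xi').$$

When $\Phi(\xi)=\emptyset$, this just expresses the closedness of the domain of $\Phi$. The first lemma combines the theorem with the familiar device of absorbing matrix perturbations into the vectors (cf. [3, Chapter 7] and [6]).

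**Lemma 3.1.** *Under* (H1) *there are $L,\delta>0$ such that*

$$\operatorname{dist}(x,S(p))\le L\|p'-p\|(1+\|x\|)$$

*whenever $x\in S(p')$ and $\|p'-p\|(1+\|x\|)\le\delta$.*

*Proof.* Let $x\in S(p')$ and $\theta:=\|p'-p\|(1+\|x\|)\le\delta$. The number $\delta\le1$ will be reduced finitely many times, independently of $x$ and $p'$. Put $b''=b'-(A'-A)x$. Then

$$Ax-b''=A'x-b',\qquad\|b''-b\|\le\theta.$$

If $f$ is constant on $X(p)$, every feasible point is a minimizer, so $S(p)=X(p)$. The estimate then follows from Robinson's theorem for the multifunction $b''\mapsto\{z\in C:Az\ge b''\}$.

Suppose instead that $Ay>b$ for some $y\in C$. For small $\delta$ we have $Ay>b''$. Let $I=I(x)$ and $J=\{i:A_i'x=b_i'\}$. A positive multiple of $y-x$ solves the system

$$A_iz\ge2\quad(i\in J),\qquad F_jz\ge0\quad(j\in I).$$

There are finitely many pairs $(I,J)$. Hence there is $M$, depending only on $A$ and $F$, such that each solvable system of this form has a solution with $\|z\|\le M$. Take such a $z$ and assume $\delta M\le1$. Then $A_i'z\ge1$ for $i\in J$.

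Let $u$ be a multiplier of $x$ in (1.3) for the data $p'$. It vanishes outside $J$, and $z^Tw\ge0$ for all $w\in N(x)$. Therefore

$$\|u\|\le\sum_iu_i\le u^TA'z\le z^T(D'x+c')\le M(\|p\|+1)(1+\|x\|).$$

Set $c''=c'+(D'-D)x-(A'-A)^Tu$. Then $x\in S(D,A,c'',b'')$ with the same multiplier, and

$$\|c''-c\|\le\big(1+M(\|p\|+1)\big)\theta.$$

For small $\delta$, Robinson's theorem for $(c'',b'')\mapsto S(D,A,c'',b'')$ gives the estimate. ∎

The next two lemmas deal with points tending to infinity.

**Lemma 3.2.** *Let $p_k\to p$, $x_k\in S(p_k)$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h$. If $I(x_k)$ does not depend on $k$, then $(x_1,h)$ is critical.*

*Proof.* Write $p_k=(D_k,A_k,c_k,b_k)$ and $y=x_1$. Feasibility of $x_k$ gives $h\in K$. For $j\in I(y)$ we have $F_j(x_k-y)=0$, and hence $F_jh=0$. Thus $N(y)$ is orthogonal to $h$ and to every $x_k-y$. Choose $u_k\ge0$ with

$$D_kx_k+c_k-A_k^Tu_k\in N(y),\qquad u_k^T(A_kx_k-b_k)=0.\tag{3.1}$$

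Suppose that a subsequence of $u_k/\|x_k\|$ converges to some $u$. Divide the two relations in (3.1) by $\|x_k\|$ and $\|x_k\|^2$, respectively. In the limit, $Dh-A^Tu\in N(y)$ and $u^TAh=0$. Orthogonality gives $h^TDh=0$, so (2.1) holds.

Otherwise $\|u_k\|/\|x_k\|\to\infty$, and along a subsequence $u_k/\|u_k\|\to u\ne0$. Division of the inclusion in (3.1) by $\|u_k\|$ gives $-A^Tu\in N(y)$. Taking its inner product with $x_k-y$ and using complementarity, we get

$$\rho_k:=(x_k-y)^T(D_kx_k+c_k)=u_k^T(b_k-A_ky).$$

Hence $\rho_k/\|x_k\|^2\to h^TDh$ and $\rho_k/\|u_k\|\to u^T(b-Ay)$. The product of these two sequences is nonnegative, so (2.2) holds. ∎

**Lemma 3.3.** *Let $x_k\in C\setminus S(p)$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h$. Along a subsequence, $I(x_k)$ is constant and $x_k+th\notin S(p)$ for all $t\ge0$.*

*Proof.* Write $S(p)=P_1\cup\dots\cup P_r$ with polyhedra $P_l$, where $r=0$ is allowed. Pass to a subsequence along which $I(x_k)$ is constant and, for each $l$, all $x_k$ violate the same defining inequality $a_l^Tx\ge\beta_l$ of $P_l$. Then $a_l^Th\le0$, so $x_k+th$ violates that inequality for every $t\ge0$. ∎

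**Theorem 3.1.** *For every nonempty polyhedron $C$ and every $p$, the following are equivalent:*

(i) *the multifunction (1.2) is u.s.c. at $p$;*

(ii) *it is Hausdorff u.s.c. at $p$;*

(iii) *it is upper Lipschitz at $p$;*

(iv) *conditions* (H1) *and* (H2) *hold.*

*Proof.* Both (i) and (iii) imply (ii), and (ii) implies (iv) by Theorem 2.1.

Assume (iv). We claim that there is a closed ball $B$ such that

$$S(p')\setminus S(p)\subset B\quad\text{for all }p'\text{ near }p.\tag{3.2}$$

If not, there are $p_k\to p$ and $x_k\in S(p_k)\setminus S(p)$ with $\|x_k\|\to\infty$. After passing to a subsequence, $x_k/\|x_k\|\to h$ and the conclusions of Lemma 3.3 hold. By Lemma 3.2 the pair $(x_1,h)$ is critical, yet $x_1+th\notin S(p)$ for all $t\ge0$. This contradicts (H2) and proves (3.2).

Property (iii) follows from (3.2) and Lemma 3.1.

To prove (i), let $\Omega\supset S(p)$ be open. The compact set $B\setminus\Omega$ is disjoint from the closed set $S(p)$, so $\operatorname{dist}(\cdot,S(p))$ has a positive lower bound on it. By (iii), $S(p')$ misses $B\setminus\Omega$ for $p'$ near $p$. Together with (3.2), this gives $S(p')\subset\Omega$. ∎

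The role of compactness properties like (3.2) in upper semicontinuity is classical; see Dolecki and Rolewicz [4].

For bounded KKT point sets, the criterion takes the following form.

**Theorem 3.2.** *The set $S(p)$ is bounded and (1.2) is u.s.c. at $p$ if and only if at least one of the following holds:*

(a) *the constraints are regular, and $h^TDh>0$ for all $h\in K\setminus\{0\}$;*

(b) *$\gamma(u)>0$ for all $u\in U\setminus\{0\}$, and $h^TDh<0$ for all $h\in K\setminus\{0\}$;*

(c) *$U=\{0\}$ and $S_0=\{0\}$;*

(d) *$K=\{0\}$ and $f$ is constant on $X(p)$.*

*Proof.* If $S(p)$ is bounded, (H2) means that no critical pair exists. If no critical pair exists, Lemma 3.2 with $p_k=p$ shows that $S(p)$ is bounded. By Theorem 3.1 and Lemma 2.1, the property in question is therefore equivalent to (H1) together with

$$S_0=\{0\},\qquad\gamma(u)\,h^TDh<0\quad\forall u\in U\setminus\{0\},\ \forall h\in K\setminus\{0\}.\tag{3.3}$$

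Every $h\in S_0$ lies in $K$ and satisfies $h^TDh=0$. With (1.5), this shows that each of (a)–(d) implies (3.3). Each also implies (H1). This is immediate for (a) and (d). If $U=\{0\}$, the constraints are regular by (1.5). If (b) holds and $U\ne\{0\}$, then $\gamma(u)>0$ for some $u\ge0$, so $X(p)=\emptyset$.

Conversely, assume (H1) and (3.3). If $K=\{0\}$, then (a) or (d) holds. If $U=\{0\}$, then (c) holds. In the remaining case, (3.3) forces $\gamma$ to have one strict sign throughout $U\setminus\{0\}$, and $h^TDh$ to have the opposite sign throughout $K\setminus\{0\}$. By (1.5), this is (a) or (b). ∎

*Remark 2.* To compare with [15], let $\Lambda=\{(u,v)\ge0:A^Tu+F^Tv=0\}$. By linear programming duality, $U$ is the projection of $\Lambda$ onto the first factor, and

$$\gamma(u)=\max\{u^Tb+v^Td:(u,v)\in\Lambda\}\qquad(u\in U).$$

The three sufficient conditions in [15, Theorem 3.1] are obtained from (a), (b), (c) by replacing the first requirement in each with, respectively,

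$$u^Tb+v^Td<0\ \text{ on }\Lambda\setminus\{0\},\qquad u^Tb+v^Td>0\ \text{ on }\Lambda\setminus\{0\},\qquad\Lambda=\{0\}.$$

These requirements are stronger in general; see Example 1 below. For canonical problems they coincide with ours, because then $v=-A^Tu$ and $d=0$. So for a canonical problem with bounded $S(p)$, the conditions of [15] describe all stable cases apart from (d).

## 4. Verifiable Conditions for Stability

Condition (H2) refers to the set $S(p)$. We now replace it by a test on the data and describe its geometric meaning.

Let $G$ be a nonempty face of $C$, possibly $C$ itself. Define

$$I_G=\{j:F_jx=d_j\ \ \forall x\in G\},\qquad J_G=\{i:A_ix=b_i\ \ \forall x\in G\}.$$

The relative interior and the recession cone of $G$ are

$$\operatorname{ri}G=\{y\in C:I(y)=I_G\},\qquad G_\infty=\{h:Fh\ge0,\ F_jh=0\ \ \forall j\in I_G\}.$$

Let $E_G$ be the set of $h\in G_\infty\setminus\{0\}$ such that $(y,h)$ is critical, where $y\in\operatorname{ri}G$. By Remark 1, the choice of $y$ is immaterial.

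Choose any finite set $Z_G$ generating the convex cone

$$T_G=\{z:A_iz\ge0\ \ \forall i\in J_G,\quad F_jz\ge0\ \ \forall j\in I_G\}.$$

Let $\mathcal L_G$ be the finite family of affine functions

$$x\mapsto A_ix-b_i\quad(1\le i\le m),\qquad x\mapsto z^T(Dx+c)\quad(z\in Z_G).$$

For an affine function $\ell$, write $\ell'(h)=\ell(h)-\ell(0)$.

**Theorem 4.1.** *Each of the following conditions is equivalent to* (H2).

(H3) *For every nonempty face $G$, every $h\in E_G$ and every $\ell\in\mathcal L_G$, either $\ell'(h)>0$ or $\ell\ge0$ on $G$.*

(H4) *Every face $G$ with $E_G\ne\emptyset$ has the following property. If $G_\infty$ is not a line, then $G\setminus S(p)$ is bounded. If $G_\infty$ is a line, then $x\mapsto h^Tx$ is bounded above on $G\setminus S(p)$ for each $h\in E_G$.*

*Proof.* We first show that (H2) is equivalent to the following statement:

$$\text{for all faces }G,\ h\in E_G\text{ and }y\in G,\quad y+th\in S(p)\text{ for all large }t.\tag{4.1}$$

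The pairs $(y,h)$ in (4.1) are critical by Remark 1, so (H2) implies (4.1). Conversely, let $(y,h)$ be critical, and let $G$ be the face with $y+h\in\operatorname{ri}G$. For $j\in I_G$, the relations $F_j(y+h)=d_j$, $F_jy\ge d_j$ and $F_jh\ge0$ give $F_jh=0$. Since $(y+h,h)$ is critical, $h\in E_G$. Applying (4.1) to the point $y+h$ gives (H2).

*Equivalence of* (4.1) *and* (H3). By the Farkas lemma, a point $x\in G$ satisfies $\ell(x)\ge0$ for all $\ell\in\mathcal L_G$ exactly when $x\in X(p)$ and $Dx+c$ is a nonnegative combination of the vectors $A_i^T$ $(i\in J_G)$ and $F_j^T$ $(j\in I_G)$. Every such $x$ is a KKT point. Hence (H3) implies (4.1).

Call $x\in\operatorname{ri}G$ *generic* if $A_ix\ne b_i$ for all $i\notin J_G$. Generic points are dense in $G$. Their active index sets are exactly $J_G$ and $I_G$, so a generic KKT point satisfies $\ell(x)\ge0$ for all $\ell\in\mathcal L_G$.

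If (H3) fails for $G,h,\ell$, then $\ell'(h)\le0$ and $\ell(y)<0$ at some generic point $y$. For all large $t$, the point $y+th$ is generic and $\ell(y+th)<0$. Thus $y+th\notin S(p)$, and (4.1) fails.

*Equivalence of* (4.1) *and* (H4). Clearly (H4) implies (4.1). Assume (4.1), and fix a face $G$ with $E_G\ne\emptyset$ and a point $y\in\operatorname{ri}G$. By Lemma 3.3,

$$\text{no sequence }x_k\in G\setminus S(p)\text{ satisfies }\|x_k\|\to\infty,\quad x_k/\|x_k\|\to h\in E_G.\tag{4.2}$$

The set $E_G$ is closed in $G_\infty\setminus\{0\}$. For pairs of the first kind, this follows from the closedness of the finitely generated cone $A^T\mathbb R^m_++N(y)$. For pairs of the second kind, normalize $\|u\|=1$ and use compactness.

The set $E_G$ is also open in $G_\infty\setminus\{0\}$. Otherwise there are nonzero $h_k\in G_\infty\setminus E_G$ converging to some $h\in E_G$. The half-line $\{y+th_k:t\ge0\}$ lies in $\operatorname{ri}G$. If it met $S(p)$ for arbitrarily large $t$, Lemma 3.2 with constant data would give $h_k\in E_G$. So we can choose $t_k\ge k$ with $x_k:=y+t_kh_k\notin S(p)$. Then $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h/\|h\|$, contrary to (4.2).

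A convex cone with its origin removed is connected unless the cone is a line. Hence, if $G_\infty$ is not a line, then $E_G=G_\infty\setminus\{0\}$, and $G\setminus S(p)$ is bounded by (4.2).

Finally, let $G_\infty$ be a line and $h\in E_G$. Any sequence $x_k\in G$ with $h^Tx_k\to+\infty$ satisfies $x_k/\|x_k\|\to h/\|h\|$. By (4.2), such a sequence cannot lie in $G\setminus S(p)$. This proves (H4). ∎

*Remark 3.* Let $C=\mathbb R^n$ and $n\ge2$. If (1.2) is u.s.c. at $p$ and $S(p)$ is unbounded, then $E_C\ne\emptyset$ by Lemma 3.2, so $\mathbb R^n\setminus S(p)$ is bounded. Convexity gives $X(p)=\mathbb R^n$, whence $A=0$ and $b\le0$. Then $Dx+c$ vanishes outside a bounded set, so $D=0$ and $c=0$. Apart from this trivial problem, Theorem 3.2 therefore lists all stable cases when every constraint is perturbed and $n\ge2$.

*Remark 4.* For a nonsymmetric $D$, the feasible points satisfying (1.3) are the solutions of the affine variational inequality

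$$x\in X(p),\qquad (Dx+c)^T(z-x)\ge0\quad\forall z\in X(p).$$

Symmetry of $D$ was used above only to identify the condition $S(p)=X(p)$ with the constancy of $f$ on $X(p)$. If the former condition replaces the latter, Theorems 2.1, 2.2, 3.1, 3.2 and 4.1 hold for these inequalities, with the same proofs and with $D'$ ranging over all square matrices.

Condition (H3) involves all faces of $C$. The next result shows that no polynomial-time test exists unless P = NP. Its hardness part reduces the question to copositivity, whose intractability goes back to Murty and Kabadi [9].

**Theorem 4.2.** *For rational data $(D,A,c,b,F,d)$, deciding whether (1.2) is u.s.c. at $p$ is coNP-complete. This remains true for canonical problems with $m=1$.*

*Proof.* We use the standard polynomial bounds for linear programming, for solutions of rational linear systems, and for generators of rational cones [12]. We also use a theorem of Vavasis [16]: if a rational quadratic function is nonnegative somewhere on a rational polytope, then it is nonnegative at a rational point of that polytope of polynomial size.

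Condition (H1) can be tested in polynomial time. Indeed, linear programming decides regularity and finds the affine hull of $X(p)$, and $f$ is constant on $X(p)$ exactly when it is constant on that hull.

Suppose that (H3) fails for $G,h,\ell$. The face is specified by $I_G$, and $J_G$ can be computed by linear programming. The function $\ell$ is specified by an index $i$ or by a vector $z\in T_G$ of polynomial size. Any $z\in T_G$ is admissible here, since it may be added to $Z_G$. Linear programming verifies that $\ell$ is negative somewhere on $G$.

After scaling, $h$ lies in a polytope

$$Q=\{h\in K\cap G_\infty:\ \ell'(h)\le0,\ \ \|h\|_\infty\le1,\ \ h_{i_0}=\tau\}$$

for some index $i_0$ and some $\tau\in\{1,-1\}$. It remains to certify that $Q$ meets $E_G$. Below, $u\ge0$, $v\ge0$, and $v$ vanishes outside $I_G$.

A direction of the first kind corresponds, for some index set $J$, to a solution of the linear system

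$$h\in Q,\qquad Dh=A^Tu+F^Tv,\qquad A_ih=0\ \ (i\in J),\qquad u_i=0\ \ (i\notin J).$$

A direction of the second kind corresponds, for some $\sigma\in\{1,-1\}$, to a solution of the linear system

$$A^Tu+F^Tv=0,\qquad\sum_iu_i=1,\qquad\sigma(u^Tb+v^Td)\ge0,$$

together with a point $h\in Q$ satisfying $\sigma h^TDh\ge0$. In both cases the quoted results provide $(h,u,v)$ of polynomial size. By Theorems 3.1 and 4.1, the problem belongs to coNP.

For hardness, take a canonical problem with $m=1$, $A=0$, $b=-1$, $c=0$ and $D\ne0$. The constraints are regular and $K=C=\mathbb R^n_+$. If $h^TDh>0$ on $K\setminus\{0\}$, stability follows from Theorem 3.2(a). Otherwise some $h\in K\setminus\{0\}$ has $h^TDh\le0$, and (2.2) holds with $u=1$ at every $y\in C$. Stability would then imply, by (H4), that $C\setminus S(p)$ is bounded. This would give $Dx=0$ on a nonempty open set, contrary to $D\ne0$. So stability is equivalent to the strict copositivity of $D$.

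Let $W$ be the adjacency matrix of a graph on $n$ vertices with independence number $\alpha$. Let $I_n$ be the identity matrix and $e$ the vector of ones. The Motzkin–Straus theorem [8] states that

$$\min\{x^T(I_n+W)x:x\ge0,\ e^Tx=1\}=1/\alpha.$$

For an integer $k\ge2$, the nonzero matrix $D=k(I_n+W)-ee^T$ is therefore strictly copositive exactly when $\alpha<k$. Deciding this inequality is coNP-complete. ∎

Three nonconvex problems illustrate the results.

*Example 1.* Let $C=\{x\in\mathbb R^2:x_1\ge0,\ x_2\ge0,\ -x_2\ge-1\}$ and $f(x)=-\frac12x_1^2+2x_1$, and let the perturbed constraint be $x_1\ge1$. Then

$$S(p)=\{1,2\}\times[0,1],\qquad U=\{0\},\qquad K=\mathbb R_+\times\{0\}.$$

Since $h^TDh<0$ on $K\setminus\{0\}$, we have $S_0=\{0\}$. By Theorems 3.2(c) and 3.1, the multifunction (1.2) is upper Lipschitz at $p$.

None of the sufficient conditions of [15] applies. The first fails because of the sign of $h^TDh$. The other two fail because $\Lambda$ contains $(0,v)$ with $v=(0,1,1)^T$ and $v^Td=-1$.

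*Example 2.* Consider the canonical problem with $n=2$, $f(x)=x_1x_2+c^Tx$ and the constraint $x_1+x_2\ge1$. Here $U=\{0\}$, so (H1) holds and all critical pairs are of the first kind. By (2.1) and (2.3), they are the pairs in which $y$ and $h$ lie on the same nonnegative coordinate half-axis.

The point $(t,0)$ is a KKT point for large $t$ exactly when $c_1=0$, and $(0,t)$ is one exactly when $c_2=0$. Hence (1.2) is u.s.c. at $p$ if and only if $c=0$. In that case

$$S(p)=\{(t,0):t\ge1\}\cup\{(0,t):t\ge1\}\cup\{(\tfrac12,\tfrac12)\}$$

and $S_0\ne\{0\}$. So boundedness cannot be omitted from Theorem 2.2.

*Example 3.* Let $n=1$, $C=\mathbb R_+$ and $f(x)=-\frac12x^2$, with the constraint $0\cdot x\ge-1$. The constraints are regular and $S(p)=S_0=\{0\}$. Nevertheless $(0,1)$ is a critical pair of the second kind, so stability fails.

Explicitly, for $A'=-\varepsilon<0$ the point $x=1/\varepsilon$ is a KKT point with multiplier $1/\varepsilon^2$. Here $\|p'-p\|(1+|x|)=1+\varepsilon$, while $\operatorname{dist}(x,S(p))=1/\varepsilon$. Thus the radius within which Lemma 3.1 applies, which is of order $1/\|p'-p\|$, cannot be improved in order.
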